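# Delta Learning for Arbitrary Features: An Exact Criterion and the Optimal Number of Preference Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model to prefer a weak teacher's outputs over a weaker teacher's can improve it even when it beats both. Geng et al. (2025) proved this for binary labels, isotropic Gaussian inputs and a linear surrogate loss, using about $d^{3/2}$ pairs in dimension $d$. We prove it for **DPO on log-linear policies with any finite response set, any bounded features and any prompt distribution**. For random models with correlated errors, one explicit number decides whether a short run of tuning helps or hurts. When the errors are independent, every performance gap makes this number positive. The same analysis gives teachers for which supervised finetuning hurts while preference tuning helps. Finally, in the original setting with fixed models, we determine the minimax gain at every sample size up to constants. A number of pairs linear in $d$ achieves the full gain, and a dimension-free number achieves strict improvement.

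## 1 Introduction

One would expect a learner to gain little from supervisors it already outperforms. The *delta learning hypothesis* of Geng et al. (2025) says that two such supervisors can still be useful, because the contrast between them points toward better behavior.

Their Theorem 6.1 supports this in logistic regression. If a signal $\kappa$ is positive, SGD raises the student's cosine with the ground truth by $\Omega(\kappa^2)$. The proof uses a special property of Gaussian inputs: the mean update is proportional to the difference of the teachers' normalized weights. With other inputs, or with many possible responses, the update is a nonlinear function of each teacher. Does a performance gap still point in the right direction?

We show that it does, and we strengthen the original theorem in two ways.

**Delta learning works for arbitrary features.** For jointly Gaussian models, we compute the initial rate of improvement exactly and control finite-sample DPO around it (Theorem 3.1). With independent errors, any gap between the teachers yields a gain (Corollary 3.2). In classification, $d$ pairs and a whitened update reduce the expected 0-1 loss by an amount that depends on neither the input distribution nor the dimension (Corollary 3.3).

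**Delta learning is statistically optimal in the original setting.** Let $\gamma\le2$ be the distance between the normalized teachers. Whenever $\kappa>0$, training on $n$ pairs gives a cosine gain of order
$$\frac{\kappa^2}{\gamma^2+\gamma d/n}$$
(Theorem 4.1). For students bounded away from chance, no algorithm can guarantee a gain of larger order (Theorem 4.2).

Throughout, $c,c',C$ denote positive universal constants.

## 2 A Warm-up with a Single Pair

Draw $\theta^*\sim\mathcal N(0,I_d)$. Define a student $\theta_0$ and teachers $\theta_c,\theta_r$ by
$$\theta_i=\alpha_i\theta^*+\sqrt{1-\alpha_i^2}\,\xi_i,\qquad |\alpha_i|<1,\tag{1}$$
where the $\xi_i$ are independent standard Gaussian vectors. Fix unit vectors $x'$ (for training) and $x$ (for testing), and let $t=\langle x,x'\rangle$. The teachers' labels are $y_i=\mathbf 1\{\langle\theta_i,x'\rangle\ge0\}$.

**Proposition 2.1.** *For fixed $q\in\mathbb R^d$, let $p(\eta)$ be the probability that $\theta_0+\eta(y_c-y_r)q$ and $\theta^*$ give $x$ the same label. Then*
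$$p'(0)=\frac{\langle x,q\rangle}{\pi\sqrt{2\pi}}\bigl[\omega(\alpha_ct)-\omega(\alpha_rt)\bigr],\qquad \omega(u)=\arcsin\frac{u\sqrt{1-\alpha_0^2}}{\sqrt{1-\alpha_0^2u^2}}.$$

*Proof.* Put $X=\langle\theta_0,x\rangle$ and $Y=\operatorname{sgn}\langle\theta^*,x\rangle$. Up to an additive constant,
$$p(\eta)=\mathbb E\bigl[Y\,\mathbf 1\{X+\eta(y_c-y_r)\langle x,q\rangle\ge0\}\bigr].$$
Given the other three models, $X$ has a bounded continuous density. Hence
$$p'(0)=(2\pi)^{-1/2}\langle x,q\rangle\,\mathbb E[Y(y_c-y_r)\mid X=0].$$
Given $X=0$, the centered Gaussians $\langle\theta^*,x\rangle$ and $\langle\theta_i,x'\rangle$ have variances $1-\alpha_0^2$ and $1-\alpha_0^2\alpha_i^2t^2$. Their covariance is $\alpha_it(1-\alpha_0^2)$. Sheppard's arcsine formula gives $\mathbb E[Yy_i\mid X=0]=\omega(\alpha_it)/\pi$. ∎

A gradient step has $q=x'$, and $\omega$ is strictly increasing. So if $\alpha_c>\alpha_r$, then $p'(0)>0$ whenever $t\neq0$. Averaged over the models, every training input helps on every test input that is not orthogonal to it. This suggests that symmetry of the inputs is unnecessary.

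## 3 Delta Learning in Log-Linear Models

### 3.1 Problem Setup and Notation

**Preliminaries.** Prompts $x$ follow an arbitrary distribution, and there are $K\ge2$ responses $y$. For each $x$, the features $\phi(x,y)\in\mathbb R^d$ have diameter at most one. After a translation, one of them is zero.

A model $\theta$ responds with probability $p_\theta(y|x)\propto\exp(\langle\theta,\phi(x,y)\rangle/\tau)$, where $\tau\in[0,1]$. The case $\tau=0$ means greedy decoding with uniform tie-breaking. Write
$$F_x(\theta)=\mathbb E_{y\sim p_\theta(\cdot|x)}\phi(x,y),\qquad F=\mathbb E_xF_x,\qquad h_x(\theta)=\tau\cdot\mathrm{Entropy}(p_\theta(\cdot|x)).$$

**Student and teachers.** Let $(\theta^*,\theta_0,\theta_c,\theta_r)\sim\mathcal N(0,\Sigma\otimes I_d)$ for any positive definite $4\times4$ correlation matrix $\Sigma$. Let $\alpha_i$ be the correlation of $\theta_i$ with $\theta^*$, and let $\rho_i$ be that of teacher $i$ with the student. We call (1) the case of *independent errors*.

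Set $\sigma=\tau$ if $\tau>0$, and $\sigma^2=\lambda_{\min}(\Sigma)$ if $\tau=0$. Under (1),
$$\lambda_{\min}(\Sigma)\ge1/\operatorname{tr}\Sigma^{-1}\ge(1-\max_i\alpha_i^2)/7.$$

The utility of a response is $\langle\theta^*,\phi(x,y)\rangle$. Model $i$ has expected utility $\alpha_iW$, where $W=\mathbb E\langle\theta^*,F(\theta^*)\rangle$, so $\alpha_i$ measures its strength. We exclude features that vanish almost surely, which makes $W>0$.

We score a policy by
$$U(\theta)=\langle\theta^*,F(\theta)\rangle+\alpha_0\,\mathbb E_xh_x(\theta).$$
For greedy decoding this is plain utility. For $\tau>0$ it is entropy-regularized utility. When $\alpha_0\ge0$, the initial student maximizes $\mathbb E[U(\cdot)\mid\theta_0]$. Thus no expected gain can come from merely sharpening its policy.

**Effective dimension.** Let $P_x$ project onto the span of $\phi(x,\cdot)$, and put
$$o_x(w)=\max_{y,y'}\langle w,\phi(x,y)-\phi(x,y')\rangle\le\|P_xw\|.$$
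Set $|w|_x=\|P_xw\|$ if $\tau=0$, and $|w|_x=o_x(w)$ otherwise. Fix any $M\succeq0$ with $\mathbb E_x|w|_x^2\le w^\top Mw$ for all $w$, and let $D=1/\|M\|$. For binary labels with $\phi(x,y)=yx$ and $\|x\|=1$, one can take $M=\mathbb Exx^\top$.

**Training procedure.** On $n$ independent prompts, the teachers generate responses $y_c,y_r$. Let $z_t=\phi(x_t,y_{c,t})-\phi(x_t,y_{r,t})$. The DPO margin of $\theta_0+w$ against the reference $\theta_0$ is $\langle w,z_t\rangle$. Starting from $w_0=0$, we run
$$w_t=w_{t-1}+\frac\lambda n\,\psi(\langle w_{j(t)},z_t\rangle)\,Qz_t.\tag{2}$$
Here $\lambda$ is the total training horizon, and $j(t)<t$ is the last index before the batch containing $t$. Batch sizes are arbitrary.

The function $\psi$ is the negative derivative of the loss. We assume that $\psi(0)=1$, that $|\psi|\le2$, and that $\psi$ is $\beta$-Lipschitz. DPO (Rafailov et al., 2023) has $\psi(u)=2/(1+e^{\beta u})$ after rescaling the step size. The naïve loss of Geng et al. has $\psi\equiv1$ and $\beta=0$.

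We allow any matrix $0\prec Q\preceq(M+I/n)^{-1}$. *Plain SGD* uses $Q=(1/D+1/n)^{-1}I$, and *whitened SGD* uses $Q=(M+I/n)^{-1}$. Write
$$G=U(\theta_0+w_n)-U(\theta_0),\qquad \nu=\frac n{n+D}.$$

### 3.2 When Delta Learning Succeeds

The features enter the criterion through one function. For $\rho$-correlated standard Gaussian vectors $g,g'$, define the noise stability
$$\Phi(\rho)=\mathbb E\langle F(g),QF(g')\rangle.$$

**Theorem 3.1 (Delta learning for arbitrary features).** *Define*
$$s=\kappa_c\Phi'(\rho_c)-\kappa_r\Phi'(\rho_r),\qquad \kappa_i=\alpha_i-\alpha_0\rho_i.$$
*Let $\lambda\in(0,1]$, $C_0=C(1+\beta)/\sigma^2$ and $\Lambda=C_0\ln\bigl(K/(\lambda^2\nu)\bigr)$.*

*(a) For every $n$ and $d$,*
$$|\mathbb EG-\lambda s|\le\Lambda\lambda^2\nu.$$

*(b) Let $\delta\in(0,1)$ and $L=\ln(13/\delta)$. If $D\ge L^2$, then with probability at least $1-\delta$ over the models and data,*
$$|G-\lambda s|\le\Lambda\bigl(\lambda^2\nu+L/\sqrt D\bigr).$$

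A short run therefore helps in expectation if $s>0$ and hurts if $s<0$. With independent errors, the sign is always favorable.

**Corollary 3.2.** *Assume (1), with $\alpha_0,\alpha_r\ge0$ and $\Delta=\alpha_c-\alpha_r>0$. Then*
$$s\ge s_0:=\frac{\Delta(1-\alpha_0^2)W^2}{\operatorname{tr}Q^{-1}}.$$
*With $\ell=\ln(KC_0/s_0)$ and $\lambda=s_0/(20C_0\nu\ell)$, we have*
$$\mathbb EG\ge\Gamma:=\frac{s_0^2}{40C_0\nu\ell}.$$
*If $D\ge(20C_0\ell L/\Gamma)^2$, then $G\ge\Gamma/2$ with probability at least $1-\delta$.*

**Corollary 3.3 (0-1 loss for every input distribution).** *Take $y\in\{0,1\}$, $\phi(x,y)=yx$, $\tau=0$ and $M=\mathbb Exx^\top$, for any distribution on the unit sphere. Assume (1) with $\Delta>0$. Then both gain bounds of Corollary 3.2 hold for the decrease in 0-1 loss, with*
$$s_0=\frac{\Delta\sqrt{1-\alpha_0^2}}{8\operatorname{tr}Q^{-1}}.$$
*In particular, whitened SGD on $n\ge d$ pairs lowers the expected 0-1 loss by $\widetilde\Omega\bigl(\sigma^2(1-\alpha_0^2)\Delta^2/(1+\beta)\bigr)$, uniformly over distributions and dimensions.*

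Both corollaries allow the student to be stronger than both teachers. Normalizing inputs does not change their labels, so the unit-sphere condition loses no generality.

The hypothesis also asks that supervised finetuning (SFT) on the chosen responses fail to help. SFT replaces $\psi(\cdot)z_t$ in (2) by $\phi(x_t,y_{c,t})-F_{x_t}(\theta_0+w_{j(t)})$.

**Proposition 3.4.** *For $\tau>0$, the expected gain of SFT is $\lambda\kappa_c\Phi'(\rho_c)+o(\lambda)$. Suppose that $\rho_c=\rho_r=\rho\ge0$ and $\alpha_r<\alpha_c<\alpha_0\rho$. Then for every feature map and all sufficiently small $\lambda$, SFT hurts and delta learning helps in expectation.*

One example is $(\alpha_0,\alpha_c,\alpha_r,\rho)=(0.8,0.5,0.3,0.7)$, with the teachers conditionally independent given $(\theta^*,\theta_0)$.

**Remark 3.1.** The signal of Geng et al. is $\kappa_c-\kappa_r$, with cosines in place of correlations. Their condition thus corresponds to linear $\Phi$, and it can give the wrong sign for other inputs.

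For binary greedy models with $x$ uniform on an orthonormal basis, Sheppard's formula gives $\Phi'(\rho)\propto(1-\rho^2)^{-1/2}$. Take $\alpha_0=0.8$, $(\alpha_c,\rho_c)=(0.62,0.9)$ and $(\alpha_r,\rho_r)=(0.33,0.6)$, again with conditionally independent teachers. Then $\kappa_c-\kappa_r=0.05$, but $s\propto-0.1/\sqrt{0.19}+0.15/0.8<0$.

**Remark 3.2.** The response set may be exponentially large, such as all strings of a given length. Suppose that $\tau>0$ and that each $\langle w,\phi(x,y)-\phi(x,y')\rangle$ has sub-Gaussian norm $O(\|w\|/\sqrt d)$ over $x$. No independence across responses is needed. The maximal inequality permits $M=O(\ln K/d)\,I$. Then $D\gtrsim d/\ln K$, and plain SGD with $n\ge d$ has $\operatorname{tr}Q^{-1}=O(\ln K)$. The explicit dependence on $K$ in Corollary 3.2 is then polylogarithmic.

**Proof sketch of Theorem 3.1.** Like Geng et al., we compute an initial slope and bound the remainder. Full proofs are in Appendix B.

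*The slope.* The gradient of the score at the student is $\nabla F(\theta_0)(\theta^*-\alpha_0\theta_0)$. The second factor is independent of the student and has covariance $\kappa_iI$ with teacher $i$. Gaussian integration by parts turns that teacher's contribution into $\kappa_i\Phi'(\rho_i)$.

*From the slope to a finite gain.* Greedy decoding is discontinuous, so we average over a component of the student's weights that is independent of the teachers and of $\theta^*$. This is possible because (2) never involves $\theta_0$. The averaged score is smooth. A Brascamp–Lieb inequality then shows that the prompt population concentrates like $D$ independent prompts, whatever its geometry.

## 4 The Optimal Gain in Logistic Regression

We return to the setting of Geng et al. Inputs are $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and $z=(y_c-y_r)x$. The nonzero models are *fixed*, with $\|\theta^*\|=1$ and $\alpha_i=\cos(\theta_i,\theta^*)$. Put
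$$v_\Delta=\frac{\theta_c}{\|\theta_c\|}-\frac{\theta_r}{\|\theta_r\|},\qquad \gamma=\|v_\Delta\|,\qquad N=\gamma^2+\frac{\gamma d}n,$$
$$\kappa=\Bigl\langle v_\Delta,\ \theta^*-\alpha_0\frac{\theta_0}{\|\theta_0\|}\Bigr\rangle.$$
Their Condition C1 is exactly $\kappa>0$.

**Theorem 4.1.** *Assume $\kappa>0$, and let $\bar\beta=1+\beta\|\theta_0\|$. Run (2) with $Q=I$, any batch sizes, and $\lambda=c\kappa\|\theta_0\|/(\bar\beta N)$. Then*
$$\cos(\theta_0+w_n,\theta^*)-\alpha_0\ge\frac{c'\kappa^2}{\bar\beta N}$$
*holds in expectation for every $n$ and $d$. It holds with probability at least $1-\delta$ once $n\ge C\gamma\ln(6/\delta)/\kappa^2$.*

**Theorem 4.2.** *Let $d\ge4$, $\alpha_0\in(0,1)$, $\gamma\in(0,2]$ and $0<\kappa\le\gamma\sqrt{1-\alpha_0^2}$. Consider any algorithm that sees $\theta_0$ and $n$ triples $(x,y_c,y_r)$. There is an instance with these parameters and $\alpha_c>\alpha_r$ on which its expected cosine gain is at most $C\kappa^2/(\alpha_0N)$.*

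Every instance has $\kappa\le\gamma\sqrt{1-\alpha_0^2}$ by Cauchy–Schwarz. So for $\alpha_0\ge1/2$, the minimax expected gain is $\Theta(\kappa^2/N)$ at all feasible parameters and all $n$. The naïve loss attains it, and so does DPO with $\beta\|\theta_0\|=O(1)$.

**Remark 4.1.** The original theorem uses $\widetilde\Theta\bigl(d^{3/2}/(\kappa\gamma^2)+d/\kappa^2\bigr)$ pairs to gain $\Omega(\kappa^2)$. Theorem 4.1 gains $\Omega(\kappa^2/\gamma^2)$, the rate in their population calculation, from $O\bigl(d/\gamma+\gamma\ln(6/\delta)/\kappa^2\bigr)$ pairs. The second term alone suffices for strict improvement. Their Corollary 6.2 verifies $\kappa>0$ for random teachers, so it inherits these improvements with the same threshold $d^*$.

## 5 Related Work

**Learning from preference deltas.** Our starting point is Geng et al. (2025). Later experiments study deltas in reasoning (Lee et al., 2026) and document their limits (Sun et al., 2026; Curci et al., 2026). Pan et al. (2025) and Won et al. (2025) relate the DPO solution to the chosen and rejected distributions. Yang et al. (2026) characterize when a linear-softmax student can represent and reach a policy shifted by two teachers' logits. These theorems describe the policy that training approaches, whereas ours concern the change in true utility.

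**Weak-to-strong generalization.** The closest later result is by Geng, Hansen and Li (2026). They prove that early-stopped SFT on one weak teacher improves most students in binary logistic regression. They assume approximately elliptical inputs and use a sample size linear in $d$ at constant confidence. Our $\kappa_i$ is the analogue of their single-teacher signal, and Proposition 3.4 agrees with their finding that SFT helps under independent errors. Their theorem covers fixed models. Theorem 3.1 instead randomizes the models, and covers preference losses, many responses and arbitrary prompts. For squared loss, Li and Cai (2026) also find that a supervisor's accuracy does not determine its value to a student.

**Techniques.** The Hermite facts we use are classical (O'Donnell, 2014). Lemma B.2 is a form of the geometric Brascamp–Lieb inequality (Ball, 1989), proved by the heat-flow method (Carlen, Lieb and Loss, 2004). Its use for tails parallels Gavinsky et al. (2015). The lower bound uses the mutual information method of Russo and Zou (2016).

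## 6 Conclusion

Delta learning requires neither Gaussian inputs, binary labels nor a linear loss. For random log-linear models, the value of a delta depends on what each teacher knows beyond the student, weighted by the noise stability of the features. In logistic regression, one pass of SGD attains the minimax gain. It remains open whether a similar criterion holds when the features change during tuning.

## A Limitations

Section 3 assumes jointly Gaussian models that share features and temperature. Its dimension threshold scales as $\widetilde O(\Delta^{-4})$, compared with $O(\Delta^{-2})$ for Gaussian inputs. For greedy decoding, $D$ is large only when each prompt's features span a small subspace. Whitening requires knowing $M$, which depends only on the prompts and features. As in the original theorem, the training horizon depends on the signal. We prove optimality only in the setting of Section 4.

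## B Full Proofs

### B.1 Additional Preliminaries

We use two standard tail bounds (Boucheron et al., 2013, Theorems 5.6 and 2.10). The second follows by applying the moment generating function bound conditionally at each step.

**Lemma B.1.** *Each of the following holds with probability at least $1-2e^{-L}$.*

*(i) A $b$-Lipschitz function of a standard Gaussian vector is within $b\sqrt{2L}$ of its mean.*

*(ii) If adapted variables satisfy $\mathbb E_{t-1}|X_t|^k\le\frac{k!}2Vb^{k-2}$ for all $k\ge2$, then*
$$\Bigl|\frac1n\sum_{t\le n}(X_t-\mathbb E_{t-1}X_t)\Bigr|\le\sqrt{2VL/n}+bL/n.$$

**Lemma B.2 (Concentration over prompts).** *Suppose $\mathbb E_xP_x\preceq I/D$. Let $f_x(g)$ depend only on $P_xg$, with $|f_x|\le b_x$ and $\sup_xb_x<\infty$. For standard Gaussian $g$, with probability at least $1-2e^{-L}$, the variable $\mathbb E_xf_x(g)$ is within $\sqrt{2L\,\mathbb E_xb_x^2/D}$ of its mean.*

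*Proof.* Let $\mathsf B_t$ be Brownian motion and fix $\eta\in\mathbb R$. For $t<1$, set
$$u_x(t,a)=\ln\mathbb E\exp\bigl(\eta f_x(a+\sqrt{1-t}\,g)/D\bigr).$$
Along $\mathsf B_t$, Itô's formula gives $du_x=\langle\nabla u_x,d\mathsf B_t\rangle-\frac12\|\nabla u_x\|^2dt$. So $Y_t=\exp(D\,\mathbb E_xu_x(t,\mathsf B_t))$ has drift
$$\tfrac12Y_t\bigl(D^2\|\mathbb E_x\nabla u_x\|^2-D\,\mathbb E_x\|\nabla u_x\|^2\bigr).$$
This is nonpositive, because for every unit vector $a$,
$$\langle a,\mathbb E_x\nabla u_x\rangle=\mathbb E_x\langle P_xa,\nabla u_x\rangle\le(\mathbb E_x\|\nabla u_x\|^2/D)^{1/2}.$$
Thus $Y_t$ is a bounded supermartingale. Let $t\to1$, using martingale convergence, and apply Hoeffding's lemma to each $u_x(0,0)$. This gives
$$\ln\mathbb Ee^{\eta\mathbb E_xf_x(g)}\le D\,\mathbb E_xu_x(0,0)\le\eta\,\mathbb E\,\mathbb E_xf_x(g)+\frac{\eta^2\mathbb E_xb_x^2}{2D}.$$
Chernoff's bound finishes the proof. ∎

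**Lemma B.3 (The SGD path).** *Let $\zeta_t$ be i.i.d. vectors such that, for all unit $a$ and all $k\ge2$,*
$$\mathbb E|\langle a,\zeta\rangle|\le\mu,\qquad \mathbb E|\langle a,\zeta\rangle|^k\le\tfrac{k!}2Vb^{k-2}.$$
*Let $u_0=0$ and $u_t=u_{t-1}+\frac\lambda n\psi(\langle u_{j(t)},\zeta_t\rangle)\zeta_t$. Put $B=\max_t\|u_t\|$ and $\Xi=\sum_t\|\zeta_t\|^2$. For every fixed vector $a$,*
$$B\le4\lambda(\mu+|Z_1|)+2\lambda\sqrt\Xi/n,$$
$$\bigl|\langle a,u_n\rangle-\lambda\langle a,\mathbb E\zeta\rangle-\lambda\|a\|Z_2\bigr|\le\lambda\beta V\|a\|B.$$
*Here $\mathbb EZ_i=0$ and $\mathbb EZ_i^2\le4V/n$. With probability at least $1-4e^{-L}$, both $|Z_i|$ are at most $C(\sqrt{VL/n}+bL/n)$.*

*Proof.* Let $X_t=|\langle u_{t-1},\zeta_t\rangle|/\|u_{t-1}\|$, with $0/0=0$. Expanding $\|u_t\|^2$ and summing over $t$ gives
$$B^2\le\frac{4\lambda}nB\sum_tX_t+\frac{4\lambda^2}{n^2}\Xi.$$
Solving this quadratic inequality proves the first bound, with $Z_1=\frac1n\sum_t(X_t-\mathbb E_{t-1}X_t)$.

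For the second, take $\|a\|=1$ and $X_t'=\psi(\langle u_{j(t)},\zeta_t\rangle)\langle a,\zeta_t\rangle$. Then
$$|\mathbb E_{t-1}X_t'-\langle a,\mathbb E\zeta\rangle|\le\beta\,\mathbb E_{t-1}|\langle u_{j(t)},\zeta_t\rangle\langle a,\zeta_t\rangle|\le\beta VB.$$
Set $Z_2=\frac1n\sum_t(X_t'-\mathbb E_{t-1}X_t')$. Orthogonality of martingale increments gives the variance bounds, and Lemma B.1(ii) gives the tails. ∎

### B.2 Full Proof of Theorem 3.1

**Smoothing.** If $\tau=0$, write $\theta_i=m_i+\sigma g_i$ for $i\in\{0,c,r\}$. Here the $g_i$ are standard Gaussians, independent of each other and of $m=(\theta^*,m_0,m_c,m_r)$. This is possible since $\Sigma\succeq\sigma^2I$. Put $\bar F_x(\theta)=\mathbb E_gF_x(\theta+\sigma g)$.

If $\tau>0$, put $m_i=\theta_i$ and $\bar F_x=F_x$, and ignore averages over the $g_i$. In both cases $m$ is Gaussian with covariance at most $4I$.

**Lemma B.4.** *At every point, and for all $a,w,w'$, we have $|\langle a,\bar F_x\rangle|\le o_x(a)$ and*
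$$|\partial_w\langle a,\bar F_x\rangle|\le\frac{o_x(a)|w|_x}\sigma,\qquad |\partial_w\partial_{w'}\langle a,\bar F_x\rangle|\le\frac{2o_x(a)|w|_x|w'|_x}{\sigma^2},$$
$$|\partial_wh_x|\le|w|_x\ln K,\qquad |\partial_w\partial_{w'}h_x|\le\frac{(2\ln K+1)|w|_x|w'|_x}\sigma.$$

*Proof.* The first bound holds because one feature is zero.

If $\tau=0$, then $h_x=0$, and we may replace $w,w'$ by their projections under $P_x$. Differentiating the Gaussian density multiplies the integrand by $\langle w,g\rangle/\sigma$, or by $(\langle w,g\rangle\langle w',g\rangle-\langle w,w'\rangle)/\sigma^2$. The bounds follow.

If $\tau>0$, let $X_w=\langle w,\phi(x,y)-F_x\rangle$ with $y\sim p=p_\theta(\cdot|x)$, so that $|X_w|\le o_x(w)$. The two derivatives of $\langle a,F_x\rangle$ are $\mathbb EX_aX_w/\tau$ and $\mathbb EX_aX_wX_{w'}/\tau^2$. Those of $h_x$ are
$$-\mathbb E[X_w\ln p]\qquad\text{and}\qquad-\mathbb E[X_wX_{w'}(1+\ln p-\mathbb E\ln p)]/\tau.$$
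Now use $\mathbb E|\ln p|\le\ln K$. ∎

**Norms.** Write $\|w\|_M^2=w^\top Mw\le\|w\|^2/D$. Let $\|a\|_*$ be the least $t$ such that $|\langle a,w\rangle|\le t\|w\|_M$ for all $w$. If it is finite, then $a=M^{1/2}a'$ with $\|a'\|=\|a\|_*$. The constraint on $Q$ gives $\|Q\|\le n$ and $\|M^{1/2}QM^{1/2}\|\le\nu$. Therefore
$$\|Q^{1/2}u\|_M\le\sqrt\nu\|u\|,\qquad\|Q^{1/2}a\|\le\sqrt\nu\|a\|_*,\qquad\|Qa\|_M\le\nu\|a\|_*.\tag{3}$$

Let $v=F(\theta_c)-F(\theta_r)$, which is the mean of $z_t$ given the models, and let $\bar v=\mathbb E[v\mid m]$. Each of $F(\theta)$, $v$ and $\bar v$ has $\|\cdot\|_*\le1$.

**Hermite expansion.** Let $c_k$ be the squared norm of the degree-$k$ Hermite component of $Q^{1/2}F$, and put $S=\mathbb E[F(g)g^\top]$. Then
$$\Phi(\rho)=\sum_{k\ge0}c_k\rho^k,\qquad c_k\ge0,\qquad\sum_kc_k\le\nu,\qquad c_1=\|Q^{1/2}S\|_F^2.\tag{4}$$
For $\tau>0$, the Jacobian $J=\nabla F$ is bounded and symmetric. Differentiating the expansion gives $\Phi'(\rho)=\mathbb E\operatorname{tr}(J(g)QJ(g'))$.

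**Proposition B.5 (The slope).** *Let $A_\infty$ be the gradient of $w\mapsto\mathbb E_{g_0}U(\theta_0+w)$ at zero. Then $\mathbb E\langle A_\infty,Qv\rangle=s$.*

*Proof.* First let $\tau>0$. The entropy derivative in Lemma B.4 gives $\nabla\mathbb E_xh_x(\theta)=-J(\theta)\theta$. Hence
$$A_\infty=J(\theta_0)\xi,\qquad\xi=\theta^*-\alpha_0\theta_0.$$
The vector $\xi$ has covariance zero with $\theta_0$ and covariance $\kappa_iI$ with teacher $i$. Gaussian integration by parts gives
$$\mathbb E\langle\xi,J(\theta_0)QF(\theta_i)\rangle=\kappa_i\,\mathbb E\operatorname{tr}(J(\theta_0)QJ(\theta_i))=\kappa_i\Phi'(\rho_i).\tag{5}$$
Subtracting the identities for the two teachers proves the claim.

Now let $\tau=0$. Keep $Q$ and the decomposition of the models, and use a subscript $t$ for objects at temperature $t>0$. By (5) and integration by parts in $g_0$,
$$s_t=\sigma^{-1}\mathbb E[U_t(\theta_0)\langle g_0,Qv_t\rangle].$$
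As $t\to0$, we have $F_t\to F$ pointwise and boundedly, and the entropy term vanishes uniformly. So the right side tends to $\sigma^{-1}\mathbb E[U(\theta_0)\langle g_0,Qv\rangle]=\mathbb E\langle A_\infty,Qv\rangle$. The coefficients in (4) converge and stay bounded, and $|\rho_i|<1$. Hence $s_t\to s$. ∎

**Proof of Theorem 3.1.** Put $\varepsilon=\lambda^2\nu\le1$ and $R=4\ln(K/\varepsilon)$. A union bound gives $\Pr[o_x(\theta^*)>t]\le K^2e^{-t^2/2}$, so
$$\mathbb E(o_x(\theta^*)-R)_+^2\le2K^2e^{-R^2/2}\le\varepsilon^2.\tag{6}$$

Let $T_xa=a\min\{1,R/o_x(a)\}$. This radial retraction is 2-Lipschitz in the seminorm $o_x$. Let $G_R$ be the gain when the utility on prompt $x$ uses $T_x\theta^*$ in place of $\theta^*$. Define
$$\bar U(w)=\mathbb E_x\bigl[\langle T_x\theta^*,\bar F_x(m_0+w)\rangle+\alpha_0h_x(m_0+w)\bigr],\qquad A=\nabla\bar U(0).$$
Lemma B.4 and Cauchy–Schwarz over $x$ give
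$$\|A\|_*\le2R/\sigma,\qquad|\partial_w\partial_{w'}\bar U|\le3R\sigma^{-2}\|w\|_M\|w'\|_M.\tag{7}$$
Viewing $A$ and $\bar v$ as functions of $m$, the same bounds give
$$\|A(m)-A(m')\|_*\le\frac{CR\|m-m'\|}{\sigma^2\sqrt D},\qquad\|\bar v(m)-\bar v(m')\|_*\le\frac{2\|m-m'\|}{\sigma\sqrt D}.\tag{8}$$

We split $G-\lambda s$ into six terms $E_1,\dots,E_6$. The assumption $D\ge L^2$ is used only for tail bounds.

*1. Truncation: $E_1=G-G_R$.* We have $|E_1|\le\mathbb E_x(o_x(\theta^*)-R)_+$. The right side has mean at most $\varepsilon$ by (6), and it is $D^{-1/2}$-Lipschitz in $\theta^*$. By one-sided Gaussian concentration, $|E_1|\le\varepsilon+\sqrt{2L/D}$ except with probability $e^{-L}$.

*2. Student noise: $E_2=G_R-[\bar U(w_n)-\bar U(0)]$.* This vanishes if $\tau>0$. If $\tau=0$, then $g_0$ is independent of $(m,w_n)$, since (2) does not involve $\theta_0$. Conditionally on $(m,w_n)$, the term is centered and Lemma B.2 applies with $b_x=R$. So $|E_2|\le R\sqrt{2L/D}$ except with probability $2e^{-L}$.

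*3. Training: $E_3=\bar U(w_n)-\bar U(0)-\lambda\langle A,Qv\rangle$.* Condition on $(m,g_c,g_r)$. Apply Lemma B.3 with $\zeta_t=Q^{1/2}z_t$, $u_t=Q^{-1/2}w_t$ and $a=Q^{1/2}A$.

Since $\mathbb E\langle w,z\rangle^2\le\|w\|_M^2$ and $\|z\|\le1$, we may take $\mu=1$, $V=\nu$ and $b=\sqrt n$ by (3). Also $\Xi\le n^2$. Therefore
$$B\le\lambda(6+4|Z_1|),\qquad\|w_n\|_M\le\sqrt\nu B,\qquad\|a\|\le2R\sqrt\nu/\sigma.$$
Taylor's theorem with (7) now gives
$$\bigl|E_3-\lambda\|a\|Z_2\bigr|\le\frac{3R\nu B^2}{2\sigma^2}+\lambda\beta\nu\|a\|B\le\frac{C(1+\beta)R}{\sigma^2}\,\varepsilon(1+Z_1^2).$$
Hence $|\mathbb EE_3|\le C(1+\beta)R\varepsilon/\sigma^2$.

Except with probability $4e^{-L}$, both $\sqrt\nu|Z_i|$ are at most $CL\sqrt{\nu/n}\le CL/\sqrt D$. Since $L\le\sqrt D$ and $\lambda\le1$, on this event
$$|E_3|\le C(1+\beta)R\sigma^{-2}(\varepsilon+L/\sqrt D).$$

*4. Teacher noise: $E_4=\lambda\langle A,Q(v-\bar v)\rangle$.* This is centered, and it vanishes if $\tau>0$. For $\tau=0$, condition on $m$. For each teacher, apply Lemma B.2 to $f_x(g)=\langle QA,F_x(m_i+\sigma g)\rangle$ with $b_x=|QA|_x$. By (3) and (7), $\mathbb E_xb_x^2\le4R^2/\sigma^2$. So $|E_4|\le CR\sigma^{-1}\sqrt{L/D}$ except with probability $4e^{-L}$.

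*5. Shared noise: $E_5=\lambda(\langle A,Q\bar v\rangle-\mathbb E\langle A,Qv\rangle)$.* This is a centered function of $m$. By (3), (7) and (8), it is $CR/(\sigma^2\sqrt D)$-Lipschitz. So $|E_5|\le CR\sigma^{-2}\sqrt{L/D}$ except with probability $2e^{-L}$.

*6. Bias: $E_6=\lambda(\mathbb E\langle A,Qv\rangle-s)$.* By Proposition B.5, this equals $\lambda\mathbb E\langle A-A_\infty,Qv\rangle$. Lemma B.4, Cauchy–Schwarz, (3) and (6) give
$$|E_6|\le\sigma^{-1}\,\mathbb E\,\mathbb E_x\bigl[(o_x(\theta^*)-R)_+|Qv|_x\bigr]\le\varepsilon/\sigma.$$

Summing the expectations proves (a). The failure probabilities total $13e^{-L}=\delta$, so summing the tail bounds proves (b). ∎

### B.3 Full Proofs of the Consequences

**Proof of Corollary 3.2.** Under (1), $\rho_i=\alpha_0\alpha_i$ and $\kappa_i=\alpha_i(1-\alpha_0^2)$. By (4),
$$s=(1-\alpha_0^2)\sum_{k\ge1}kc_k\alpha_0^{k-1}(\alpha_c^k-\alpha_r^k)\ge(1-\alpha_0^2)\Delta c_1.$$
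Cauchy–Schwarz gives $W^2=(\operatorname{tr}S)^2\le c_1\operatorname{tr}Q^{-1}$. Hence $s\ge s_0$ and $s_0\le c_1\le\nu$.

Taking $C\ge2$, we have $\ell\ge1$ and $\lambda\le1$. Moreover,
$$\ln\frac K{\lambda^2\nu}\le2\ell+\ln400+2\ln\ell\le10\ell.$$
So $\Lambda\le10C_0\ell$ and $\Lambda\lambda^2\nu\le\lambda s_0/2=\Gamma$. Part (a) of the theorem gives $\mathbb EG\ge\Gamma$. The condition on $D$ implies both $D\ge L^2$ and $\Lambda L/\sqrt D\le\Gamma/2$, so part (b) gives the last claim. ∎

**Proof of Corollary 3.3.** Ties have probability zero. Up to a term independent of $\theta$, accuracy equals
$$\mathbb E_x\bigl\langle\operatorname{sgn}(\langle\theta^*,x\rangle)\,x,\ F_x(\theta)\bigr\rangle.$$
Since $\Sigma\succeq\sigma^2I$, we can also split $\theta^*=m_*+\sigma g_*$, and we now take $m=(m_*,m_0,m_c,m_r)$.

In the proof of Theorem 3.1, replace $T_x\theta^*$ by $x\,\mathbb E_{g_*}\operatorname{sgn}\langle m_*+\sigma g_*,x\rangle$. In the seminorm $o_x$, this vector has size at most $1\le R$ and is $1/\sigma$-Lipschitz in $m_*$. So (7) and (8) still hold.

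There is no truncation term. For $E_2$, apply Lemma B.2 to $(g_*,g_0)$ with the projections $P_x\oplus P_x$. The terms $E_3,E_4,E_5$ are unchanged. Theorem 3.1 therefore holds for accuracy, with $s$ replaced by $s'=\mathbb E\langle A,Qv\rangle$.

Apply Proposition 2.1 with $q=Qx'$ and average over independent $x,x'$:
$$s'=\frac1{\pi\sqrt{2\pi}}\,\mathbb E_{x,x'}\Bigl[\langle x,Qx'\rangle\bigl(\omega(\alpha_c\langle x,x'\rangle)-\omega(\alpha_r\langle x,x'\rangle)\bigr)\Bigr].$$
The function $\omega$ is a composition of odd power series with nonnegative coefficients, so it is such a series on $(-1,1)$. Its linear coefficient is $\sqrt{1-\alpha_0^2}$. For odd $k$, we have $\alpha_c^k\ge\alpha_r^k$ and
$$\mathbb E\bigl[\langle x,Qx'\rangle\langle x,x'\rangle^k\bigr]=\bigl\|\mathbb E[Q^{1/2}x\otimes x^{\otimes k}]\bigr\|^2\ge0.$$
Keeping only $k=1$ gives $s'\ge\frac18\Delta\sqrt{1-\alpha_0^2}\operatorname{tr}(MQM)$.

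Since $\operatorname{tr}M=1$, we have $1/\operatorname{tr}Q^{-1}\le\operatorname{tr}(MQM)\le\nu$. Thus $s'\ge s_0$ and $s_0\le\nu$, and the second paragraph of the previous proof applies. For whitened SGD with $n\ge d$, we have $\operatorname{tr}Q^{-1}=1+d/n\le2$. ∎

**Proof of Proposition 3.4.** Under SFT, $w_n/\lambda$ is bounded. As $\lambda\to0$, it converges to a vector whose mean given the models is $Q(F(\theta_c)-F(\theta_0))$. Lemma B.4 gives $\|\nabla U\|\le\|\theta^*\|/\tau+\ln K$. By dominated convergence, the expected gain divided by $\lambda$ tends to
$$\mathbb E\langle J(\theta_0)\xi,\ Q(F(\theta_c)-F(\theta_0))\rangle.$$
The $F(\theta_0)$ term vanishes because $\mathbb E[\xi\mid\theta_0]=0$. The other term is $\kappa_c\Phi'(\rho_c)$ by (5).

Under the stated conditions, $\kappa_c<0$ and $\Phi'(\rho)\ge c_1>0$, while $s=(\alpha_c-\alpha_r)\Phi'(\rho)>0$. Theorem 3.1(a) completes the proof. ∎

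### B.4 Full Proof of Theorem 4.1

Rescale so that $\|\theta_0\|=1$. This replaces $\beta$ by $\beta\|\theta_0\|$ and $\lambda$ by $\lambda/\|\theta_0\|$. Put $A=\theta^*-\alpha_0\theta_0$, so that $\|A\|\le1$ and $\kappa\le\gamma$. For all $w$, with the cosine of the zero vector taken as $0$,
$$\cos(\theta_0+w,\theta^*)-\alpha_0\ge\langle A,w\rangle-C\|w\|^2.\tag{9}$$
This is Taylor's theorem for $\|w\|\le1/2$, and it follows from $|\cos|\le1$ otherwise. Rotation invariance gives $\mathbb Ez=v_\Delta/\sqrt{2\pi}$, as computed by Geng et al.

Let $\mathcal E$ be the event that the teachers disagree. If their angle is $\varphi$, then
$$\Pr\mathcal E=\varphi/\pi\le\sin(\varphi/2)=\gamma/2.$$
The event depends only on the polar angle of $x$ in a plane containing both teachers. It is therefore independent of the radius in that plane and of the remaining coordinates.

So for unit $a$, we have $|\langle a,z\rangle|\le\mathbf 1_{\mathcal E}\chi$, where $\chi$ is a chi variable with at most three degrees of freedom, independent of $\mathcal E$. Lemma B.3 thus applies with $\mu,V\le C\gamma$ and $b=C$. Likewise $\mathbb E\Xi\le n\gamma d/2$.

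**Expectation.** The lemma gives $\mathbb EB^2\le C\lambda^2N$. By (9) and $\gamma\le\sqrt N$, the expected gain is at least
$$\frac{\lambda\kappa}{\sqrt{2\pi}}-C\lambda\beta\gamma\,\mathbb EB-C\,\mathbb EB^2\ge\frac{\lambda\kappa}{\sqrt{2\pi}}-C\bar\beta\lambda^2N.$$
The stated $\lambda$, with $c$ small enough, proves the claim.

**High probability.** Let $L=\ln(6/\delta)$. The assumption on $n$, together with $\kappa\le\gamma$, gives $L\le n\gamma$. It also gives $|Z_1|,|Z_2|\le\kappa/10$ except with probability $4e^{-L}$.

By independence and Jensen's inequality, $\mathbb E(\|z\|^2/d)^k\le\gamma2^kk!$. So Lemma B.1(ii) gives $\Xi\le Cd(n\gamma+L)\le Cdn\gamma$ except with probability $2e^{-L}$.

On these events $B^2\le C\lambda^2N$, and the gain is at least
$$\lambda\kappa\Bigl(\frac1{\sqrt{2\pi}}-\frac1{10}\Bigr)-C\bar\beta\lambda^2N.$$
The same choice of $\lambda$ finishes the proof. ∎

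### B.5 Full Proof of Theorem 4.2

Let $u$ have its first three coordinates zero and the others independent and uniform on $\{\pm(d-3)^{-1/2}\}$. Let $\varsigma$ be an independent uniform sign. Fix any unit vector $e\in\operatorname{span}(e_1,e_2)$. Set $\theta_0=e_1$ and
$$\theta^*=\alpha_0e_1+\frac\kappa\gamma u+\varsigma\sqrt{1-\alpha_0^2-\frac{\kappa^2}{\gamma^2}}\;e_3,\qquad\theta_{c},\theta_{r}=\sqrt{1-\frac{\gamma^2}4}\;e\pm\frac\gamma2u.$$
Then $v_\Delta=\gamma u$. Every realization has the required parameters, with $\alpha_c-\alpha_r=\kappa>0$.

**Each pair carries little information.** The variables $\langle e,x\rangle$ and $\langle u,x\rangle$ are independent standard normals. Let $\mathsf h(t)$ be the entropy of the event that a standard normal is below $t$. This function is integrable over $\mathbb R$. For $\gamma\le1$,
$$H(y_i\mid x)\le H(y_i\mid\langle e,x\rangle)=\mathbb E\,\mathsf h\Bigl(\frac{\sqrt{4-\gamma^2}}\gamma\langle e,x\rangle\Bigr)\le\gamma\int_{\mathbb R}\mathsf h\le C\gamma.$$
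For $\gamma>1$, the entropy is at most $\ln2\le\gamma$. The inputs are independent of $u$, so subadditivity of entropy gives $I(u;\text{data})\le C\gamma n$.

**Little information means little gain.** Let $\hat u=\mathbb E[u\mid\text{data}]$. The prior satisfies $\ln\mathbb Ee^{\langle a,u\rangle}\le\|a\|^2/(2(d-3))$. Apply the Donsker–Varadhan inequality with $a=(d-3)\hat u$. It shows that the posterior has KL divergence at least $(d-3)\|\hat u\|^2/2$ from the prior. Averaging gives
$$\mathbb E\|\hat u\|^2\le\min\{1,\ C\gamma n/d\}.$$

The sign $\varsigma$ is independent of the data, so $\mathbb E[\theta^*\mid\text{data}]=\alpha_0e_1+(\kappa/\gamma)\hat u$. By Cauchy–Schwarz and Jensen's inequality, every output $\hat\theta$ satisfies
$$\mathbb E\cos(\hat\theta,\theta^*)\le\sqrt{\alpha_0^2+\frac{\kappa^2}{\gamma^2}\mathbb E\|\hat u\|^2}\le\alpha_0+\frac{\kappa^2\min\{1,C\gamma n/d\}}{2\alpha_0\gamma^2}\le\alpha_0+\frac{C\kappa^2}{\alpha_0N}.$$
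Some realization of $(u,\varsigma)$ does no better than this average. ∎
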